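\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Haus}{\mathcal{H}^{d-1}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}
\allowdisplaybreaks[1]

\begin{document}
\title{The probability of equilibrium existence in large markets with indivisible goods}
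\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limiting probability that a market with indivisible goods and $n$ independently drawn quasilinear agents has an exact competitive equilibrium. Arbitrary complementarities are allowed. The limit is an explicit ratio of two polynomials in the rates at which agents switch between bundles at the continuum equilibrium price. It is always positive, and it equals one if and only if the switches made at that price form a unimodular system. In the model of Azevedo, Weyl and White with a positive density and at least two goods, it lies strictly between zero and one for almost every supply. With many goods and diffuse interactions among them, it has a sharp threshold: it stays bounded away from zero when the spectral radius of a diversion matrix is below one, and is exponentially small when the radius is above one. In a transferable-utility market with couples and finitely many hospitals, competitive equilibrium fails with positive limiting probability, yet the core is nonempty with probability tending to one.
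\end{abstract}

\section{Introduction}

The theory of competitive equilibrium with indivisible goods gives two opposite answers to the question of existence. With finitely many agents, existence can be guaranteed only under restrictive conditions such as substitutability or unimodularity \citep{KC,DKM,BK}. With a continuum of agents, an equilibrium exists for all quasilinear preferences \citep{AWW}. \citet{Yokote} obtains the continuum result from a duality theorem for constrained optimal transport. He identifies equilibrium prices with the minimizers of a convex potential, and shows that a continuum market with couples has a nonempty core although a finite one may not. Continuum models are meant to describe large finite markets. Neither answer, however, tells us whether a typical large finite market has an equilibrium.

This paper computes the probability that it does. There are $d$ goods and $n$ agents drawn independently from the population of the continuum model, and supply is proportional to $n$. For a pair of bundles $\sigma=\{x,y\}$, let $v_\sigma=y-x$, and let $\lambda_\sigma$ be the density of agents who are on the margin between $x$ and $y$ at the continuum equilibrium price. Our main theorem states that
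\begin{equation}\label{eq:intro}
\Pr(\text{a competitive equilibrium exists})\ \longrightarrow\
\rho=\frac{\sum_B|\det B|\prod_{\sigma\in B}\lambda_\sigma}
{\sum_B(\det B)^2\prod_{\sigma\in B}\lambda_\sigma},
\end{equation}
where $B$ ranges over sets of $d$ pairs and $\det B$ is the determinant of their vectors $v_\sigma$. The denominator is the Hessian determinant of Yokote's potential. We assume that tastes for individual goods have a continuously distributed component and that the bundles demanded are not confined to a coset of a proper sublattice of $\Z^d$. The formula then holds for almost every attainable supply, with no smoothness or moment assumptions.

Market size therefore does not remove the existence problem. The limit equals one exactly when the vectors $v_\sigma$ with $\lambda_\sigma>0$ form a unimodular system. Unimodularity, known as the condition for existence in the worst case, is thus also the condition for existence with high probability, provided that it is imposed only on the marginal agents. When it fails, existence remains a random event however large the market is.

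The reason is that equilibrium is decided by $d$ marginal agents, whatever the value of $n$. If their switches form the set $B$, the supply left to them is asymptotically uniform over $|\det B|$ lattice points, and they can absorb only one of these. The set $B$ occurs with probability proportional to $(\det B)^2\prod_{\sigma\in B}\lambda_\sigma$. The difficulty is that the market-clearing price fluctuates on the scale $n^{-1/2}$, whereas existence depends on the arrangement of agents on the scale $n^{-1}$. We avoid conditioning on that price. We prove only a lower bound for the probability of each marginal configuration, and then observe that the lower bounds sum to one by the Cauchy--Binet formula.

Our first application is to the market of \citet{AWW}. If valuations have a positive density and $d\ge2$, then $0<\rho<1$ for almost every supply. We then ask what happens when there are many goods. Consider the buyers who drop good $g$ when its price rises, and let $K_{gh}$ be the fraction of them who also change their purchase of good $h$, in either direction. Let $J_{gh}$ be the usual diversion ratio, in which the two directions have opposite signs. When interactions are spread over many goods, there is a sharp threshold in the spectral radius of $K$. Above one, $\rho$ is exponentially small in $d$. Below one, $\rho$ is bounded away from zero and
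\[
\rho=\sqrt{\frac{\det(I-K)}{\det(I-J)}}+o(1).
\]

Our second application is to Yokote's market with couples. If each position is a separate player, the probability that the core is nonempty tends to $\rho\in(0,1)$. If each hospital is a single player, as in his model, it tends to one. His continuum conclusion thus carries over to large finite markets, but the prices that support it need not. In a logit example with many hospitals, where a fraction $q$ of doctors are placed, the threshold is crossed when the share of doctors in couples reaches $(1-q)/(2q)$.

\subsection*{Related literature}

The closest work is by \citet{Hubner}. He documents that the European electricity auction has an exact equilibrium on over 80\% of days in some countries and on under 20\% in others. He also proves a lower bound on the probability of a zero duality gap in a random problem in which some agents are convex, by bounding the probability that all fractional agents are convex. That bound is zero in the markets studied here, where every agent faces indivisibilities. Remark~\ref{rem:convex} gives the exact limit when convex agents are added to our model. We know of no earlier computation of the limiting probability of existence for a general class of markets with complementarities.

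\citet{BM} show that existence is equivalent to the absence of an integrality gap in the welfare problem. The size of this gap in random integer programs is bounded by \citet{DF} and \citet{BDM}, and approximate equilibria are studied in a literature that begins with \citet{Starr}. Such bounds do not determine the probability that the gap is zero. \citet{Galla} use methods of statistical physics to study optimal allocations in random combinatorial auctions on sparse graphs, a different regime from ours.

The deterministic part of our argument is not new. That a lattice point of a parallelepiped other than a vertex obstructs equilibrium is the idea behind the unimodularity and intersection-count theorems of \citet{BK}; see also \citet{DKM}, \citet{TY} and \citet{JT}. The residues modulo a basis are those of \citet{Gomory}. We add their probability distribution. The numerator of \eqref{eq:intro} is the volume of a zonotope \citep{Shephard}, and the same volume gives the intensity of vertices of a Poisson hyperplane process \citep{Matheron}.

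For couples without transfers, \citet{KPR} and \citet{ABH} prove that stable matchings exist with high probability when the share of couples vanishes quickly enough. The latter paper also finds a constant probability of nonexistence when the share is constant. \citet{PDB} point out that this analysis does not predict the probability or its dependence on the share. We obtain such a prediction for markets with transfers; our results do not apply to markets without them.

Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:app} contains the applications. Concluding remarks are in Section~\ref{sec:conc}. The main theorem is proved in Section~\ref{sec:proof}, and the Appendix shows that its regularity condition is generic.

\section{The limiting probability of existence}\label{sec:main}

There are $d\ge1$ goods and a finite set $X\subseteq\Z^d$ of bundles. In a transport problem with linear constraints and integer coefficients, the bundles are the columns of the constraint matrix. A \textbf{type} is a vector $t\in(\R\cup\{-\infty\})^X$ with at least one finite coordinate. Here $t_x$ is the value of bundle $x$, and $t_x=-\infty$ means that $x$ is unavailable. For $p\in\R^d$, put
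\[
V_t(p):=\max_{x\in X}\{t_x-p\cdot x\},\qquad
D(p,t):=\argmax_{x\in X}\{t_x-p\cdot x\}.
\]
Let $\tau$ be a probability distribution on types. We maintain one assumption throughout.

\begin{assumption}\label{ass}
A type with law $\tau$ can be written as $t_x=\theta_x+\varepsilon\cdot x$, where $\theta$ is a random type and $\varepsilon\in\R^d$ has a conditional density $f(\cdot\mid\theta)$ given $\theta$.
\end{assumption}

The law of $\theta$ is arbitrary. The assumption holds whenever the finite valuations have a joint density given the set of available bundles, with or without the normalization $t_0=0$. To see this, take an independent standard normal vector $\varepsilon$ and set $\theta_x:=t_x-\varepsilon\cdot x$.

The $n$th market has independent types $t_1,\dots,t_n$ with law $\tau$ and a supply $s^n\in\Z^d$, where $s^n/n\to s$.

\begin{definition}
A \textbf{competitive equilibrium} of the $n$th market consists of $p\in\R^d$ and bundles $x_i\in D(p,t_i)$, $i=1,\dots,n$, with $\sum_ix_i=s^n$.
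\end{definition}

At any fixed price, demand is almost surely a singleton. The shares and the mean demand
\[
\mu_x(p):=\Pr\bigl(D(p,t)=\{x\}\bigr),\qquad m(p):=\sum_{x\in X}\mu_x(p)\,x
\]
are therefore continuous. The potential of \citet{Yokote}, normalized so that no moments are needed, and its sample counterpart are the convex functions
\[
L(p):=\E[V_t(p)-V_t(0)]+p\cdot s,\qquad
L_n(p):=\frac1n\sum_{i=1}^n[V_{t_i}(p)-V_{t_i}(0)]+p\cdot\frac{s^n}{n}.
\]
We have $\nabla L=s-m$, so $p$ is a continuum equilibrium price if and only if $m(p)=s$. By the law of large numbers and convexity, $L_n\to L$ locally uniformly, almost surely.

A \textbf{switch} is an unordered pair $\sigma=\{x_\sigma,y_\sigma\}$ of distinct bundles. We fix the labels arbitrarily and write $v_\sigma:=y_\sigma-x_\sigma$. A type $t$ is \textbf{marginal for $\sigma$ at $p$} if $D(p,t)$ contains $x_\sigma$ and $y_\sigma$, lies on the line through them, and has no point strictly between them. For $X\subseteq\{0,1\}^d$, this just means $D(p,t)=\sigma$. The set $F_\sigma(t)$ of such prices lies in a hyperplane orthogonal to $v_\sigma$, and $F_\sigma(t)=F_\sigma(\theta)+\varepsilon$. Writing $\Haus$ for surface measure, define the \textbf{switching rate} $\lambda_\sigma$ and the matrix $H$ by
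\begin{equation}\label{eq:lambda}
\lambda_\sigma(p):=\frac1{\|v_\sigma\|}\,\E\int_{F_\sigma(\theta)}f(p-z\mid\theta)\,d\Haus(z),
\qquad
H(p):=\sum_\sigma\lambda_\sigma(p)\,v_\sigma v_\sigma^\top .
\end{equation}
The rates may be modified on a null set of prices without affecting our arguments. When valuations have a density, $\lambda_{\{x,y\}}(p)$ is the density at zero of $(t_y-p\cdot y)-(t_x-p\cdot x)$ on the event that $x$ and $y$ are the two best bundles; see \eqref{eq:slice}. In a logit model, where valuations are constants plus independent standard Gumbel shocks, this gives $\lambda_{\{x,y\}}=\mu_x\mu_y$.

\begin{lemma}\label{lem:hess}
The switching rates are locally integrable, and $H$ is the distributional Hessian of $L$.
\end{lemma}

\begin{proof}
By Fubini's theorem, $\int_O\lambda_\sigma\,dp=\|v_\sigma\|^{-1}\E\,\Haus(F_\sigma(t)\cap O)$, which is finite for bounded Borel sets $O$. The function $V_t$ is convex and piecewise affine. In the relative interior of a facet separating two affine pieces, demand consists of collinear bundles $z_0,\dots,z_k$, listed in order. The gradient jumps there by $\pm(z_k-z_0)$, which is normal to the facet. The facet thus contributes to the Hessian its surface measure times
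\[
\frac{(z_k-z_0)(z_k-z_0)^\top}{\|z_k-z_0\|}
=\sum_{j=1}^k\frac{(z_j-z_{j-1})(z_j-z_{j-1})^\top}{\|z_j-z_{j-1}\|}.
\]
Hence the Hessian of $V_t$ is $\sum_\sigma\|v_\sigma\|^{-1}v_\sigma v_\sigma^\top\,\Haus|_{F_\sigma(t)}$. Take expectations.
\end{proof}

\begin{definition}
A price $p^*$ is \textbf{regular} if it is a Lebesgue point of every $\lambda_\sigma$, the map $m$ is differentiable at $p^*$ with Jacobian $-H(p^*)$, and $\det H(p^*)>0$.
\end{definition}

If $p^*$ is regular and $s=m(p^*)$, then $p^*$ is the unique minimizer of $L$. If the rates are continuous near $p^*$, Lemma~\ref{lem:hess} shows that $m$ is continuously differentiable there, and regularity reduces to $\det H(p^*)>0$. In general we have the following result, proved in the Appendix.

\begin{proposition}\label{prop:generic}
The map $m$ sends Lebesgue-null sets to Lebesgue-null sets. Almost every $s\in m(\R^d)$ equals $m(p^*)$ for a regular price $p^*$.
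\end{proposition}

A \textbf{basis} is a set $B$ of $d$ switches with linearly independent vectors. We list its members $\sigma_1,\dots,\sigma_d$ in a fixed order, write $B$ also for the matrix with columns $v_{\sigma_1},\dots,v_{\sigma_d}$, and put $\lambda_B:=\prod_{\sigma\in B}\lambda_\sigma$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
\det H(p)=\sum_B(\det B)^2\lambda_B(p).
\end{equation}

\begin{theorem}\label{thm:main}
Let $p^*$ be regular and $s=m(p^*)$. Suppose that
\begin{enumerate}[label=\textup{(\roman*)}]
\item the differences between bundles $x$ with $\mu_x(p^*)>0$ generate the group $\Z^d$;
\item either $s^n=ns+O(\sqrt n)$, or $s^n/n\to s$ and the switching rates are continuous near $p^*$.
\end{enumerate}
Then the probability that the $n$th market has a competitive equilibrium converges to
\[
\rho:=\frac{\sum_B|\det B|\,\lambda_B(p^*)}{\det H(p^*)}.
\]
\end{theorem}

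\begin{proof}
The proof occupies Section~\ref{sec:proof}.
\end{proof}

Condition (i) holds, for instance, if the empty bundle and each single good have positive shares. It excludes parity obstructions: if every bundle has even size and total supply is odd, there is no feasible allocation at all.

From now on, $\lambda_\sigma$, $\lambda_B$ and $H$ without an argument are evaluated at $p^*$. A spanning set of integer vectors is \textbf{unimodular} if any $d$ of them have determinant $0$ or $\pm1$.

\begin{corollary}\label{cor:uni}
Let $\Delta$ be the largest $|\det B|$ among bases with $\lambda_B>0$. Then $1/\Delta\le\rho\le1$, and $\rho=1$ if and only if $\{v_\sigma:\lambda_\sigma>0\}$ is unimodular.
\end{corollary}

\begin{proof}
By \eqref{eq:CB}, $\rho$ is the average of $1/|\det B|$ with weights $(\det B)^2\lambda_B/\det H$.
\end{proof}

The theorem also covers inequality constraints. Call $g$ a \textbf{capacity good} if its market-clearing condition is replaced by $p_g\ge0$ and $\sum_ix_{ig}\le s^n_g$, with equality in the latter when $p_g>0$. Let $p^*$ satisfy the corresponding conditions in the continuum. Suppose that every capacity good either has $p_g^*>0$ or is \textbf{slack}, meaning $m_g(p^*)<s_g$. The \textbf{reduced market} is obtained by deleting the slack coordinates and giving each projected bundle the largest valuation of its preimages. It satisfies Assumption~\ref{ass}, since the deleted coordinates of $\varepsilon$ can be absorbed into $\theta$.

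\begin{corollary}\label{cor:cap}
If the reduced market satisfies the hypotheses of Theorem~\ref{thm:main} at the projection of $p^*$, then the probability of existence in the market with capacity goods converges to the value of $\rho$ for the reduced market.
\end{corollary}

\begin{proof}
Any minimizer $p$ of $L$ over admissible prices has $\nabla L(p^*)\cdot(p-p^*)\le0$, so it gives slack goods price zero. It therefore minimizes the reduced potential and equals $p^*$. Equilibrium prices of either finite market minimize the corresponding sample potential. Almost surely, all such minimizers converge to $p^*$, where reduced prices are extended by zeros. All subgradients of $L_n$ at these prices converge to $s-m(p^*)$ \citep[Theorem~24.5]{Rock}. For large $n$, at all these prices, slack goods are thus in strict excess supply under every selection from demand, and the other capacity goods have positive prices. An equilibrium of either market then yields one of the other.
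\end{proof}

\section{Applications}\label{sec:app}

\subsection{Markets with indivisible goods}\label{sec:goods}

In this subsection $X\subseteq\{0,1\}^d$. We write $e_g$ for the $g$th unit vector, and begin with the model of \citet{AWW}.

\begin{corollary}\label{cor:AWW}
Let $d\ge2$, $X=\{0,1\}^d$ and $t_0=0$, and let the other valuations have an everywhere positive joint density. For almost every $s\in(0,1)^d$ and every sequence $s^n=ns+O(\sqrt n)$, the probability that a competitive equilibrium exists converges to a number strictly between zero and one.
\end{corollary}

\begin{proof}
For $s\in(0,1)^d$ the asymptotic slope of $L$ in a direction $z\ne0$ is $\max_{x\in X}z\cdot(s-x)>0$. So $L$ has a minimizer, and $s\in m(\R^d)$. All shares are positive. With the normal vector $\varepsilon$ described after Assumption~\ref{ass}, the density $f$ is positive and $\Haus(F_\sigma(\theta))>0$ with positive probability. Hence all rates are positive. The vectors $e_1+e_2,\,e_1-e_2,\,e_3,\dots,e_d$ have determinant $\pm2$. Apply Proposition~\ref{prop:generic}, Theorem~\ref{thm:main} and Corollary~\ref{cor:uni}.
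\end{proof}

With two goods only one basis has determinant $\pm2$, and
\[
\rho=1-\frac{2\,\lambda_{\{e_1,e_2\}}\,\lambda_{\{0,\,e_1+e_2\}}}{\det H}.
\]
Failure requires both buyers who substitute one good for the other and buyers who take both or neither.

\begin{example}[The potential does not determine existence]
Let $X=\{0,1\}^d$ and $s=(\frac12,\dots,\frac12)$. In one population, $t_x=\varepsilon\cdot x$ with independent standard logistic $\varepsilon_g$. In another, the $t_x$ are independent standard Gumbel variables. Both have $\mu_x(p)\propto\exp(-p\cdot x)$. They therefore have the same bundle shares at all prices, the same potential, and $p^*=0$. In the first, valuations are additive, so every finite market with a feasible supply has an equilibrium. In the second, all rates are equal, so $\rho=\E|\det A|/\E(\det A)^2$, where the entries of the $d\times d$ matrix $A$ are independent differences of two fair coins. As $\E(\det A)^2=d!\,2^{-d}$, the Cauchy--Schwarz inequality gives $\rho\le(2^d/d!)^{1/2}$. We have $\rho=7/8$ for $d=2$, and $\rho<0.02$ for $d=10$.
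\end{example}

In this example a typical switch involves half of all goods. We now consider markets with many goods in which each switch involves only a few. Since $v_\sigma\in\{0,\pm1\}^d$, we have $H_{gg}=\sum_\sigma\lambda_\sigma|v_{\sigma g}|$. Define the \textbf{net} and \textbf{gross diversion matrices} $J$ and $K$ to have zero diagonals and
\[
J_{gh}:=-\frac{\sum_\sigma\lambda_\sigma v_{\sigma g}v_{\sigma h}}{H_{gg}}=-\frac{H_{gh}}{H_{gg}},
\qquad
K_{gh}:=\frac{\sum_\sigma\lambda_\sigma|v_{\sigma g}v_{\sigma h}|}{H_{gg}}
\qquad(g\ne h).
\]
Let $\kappa$ be the spectral radius of $K$. Correcting a one-unit imbalance in good $g$ by moving a marginal buyer creates an imbalance in good $h$ with probability $K_{gh}$. Thus $\kappa$ is the growth rate of a chain of such corrections.

For $C\ge1$, call the market \textbf{$C$-diffuse} if every switch with a positive rate changes at most $C$ goods, every entry of $K$ is at most $C/d$, and the ratio of the largest to the smallest eigenvalue of $H$ is at most $C$.

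\begin{theorem}\label{thm:threshold}
Let $X\subseteq\{0,1\}^d$, and fix $C\ge1$ and $\gamma\in(0,1)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\kappa<1$, then $\rho\ge\det(I-K)/\det(I-J)\ge\det(I-K)$.
\item If the market is $C$-diffuse and $\kappa\le1-\gamma$, then $\rho\ge\exp(-C^2/\gamma)$. Uniformly over such markets,
\[
\rho=\sqrt{\frac{\det(I-K)}{\det(I-J)}}+o(1)\qquad\text{as }d\to\infty.
\]
\item If the market is $C$-diffuse and $\kappa\ge1+\gamma$, then $\rho\le\exp(C^3-cd)$, where $c>0$ depends only on $C$ and $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Hadamard's inequality, $\det(I-J)=\det H/\prod_gH_{gg}\le1$. We shall estimate
\[
\zeta:=\rho\det(I-J)=\frac{\sum_B|\det B|\lambda_B}{\prod_gH_{gg}}.
\]
The matrices $J$ and $K$ are conjugate to symmetric matrices by $\operatorname{diag}(\sqrt{H_{gg}})$, so their eigenvalues are real. In a $C$-diffuse market, multiply all rates by a constant so that the smallest eigenvalue of $H$ is one. This leaves $\rho$, $J$ and $K$ unchanged. Then $1\le H_{gg}\le C$, and the eigenvalues of $I-J$ are at least $1/C$. Also $\tr J=\tr K=0$ and $\tr J^2\le\tr K^2\le C^2$. Summing $\log(1-y)\ge-y-y^2/(1-y)$ over eigenvalues gives
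\begin{equation}\label{eq:detbounds}
\det(I-J)\ge\exp(-C^3),\qquad
\det(I-K)\ge\exp(-C^2/\gamma)\quad\text{if }\kappa\le1-\gamma.
\end{equation}

\emph{A random graph.} Independently for each good $g$, draw a switch $\sigma$ with probability $\lambda_\sigma|v_{\sigma g}|/H_{gg}$. Let row $g$ of a matrix $I-N$ be $\pm v_\sigma^\top$, with the sign that makes the diagonal entry one. Then $N$ has independent rows and zero diagonal, $\E N=J$, and $\E|N|=K$, with absolute values taken entrywise. The number of draws that produce a given basis $B$ is the permanent $\per|B|$, and each has probability $\lambda_B/\prod_gH_{gg}$. Draws that do not produce a basis have determinant zero. Therefore
\begin{equation}\label{eq:zeta}
\zeta=\E\,\frac{|\det(I-N)|}{\per(I+|N|)}.
\end{equation}
Draw an arc $g\to h$ when $N_{gh}\ne0$. A cycle will mean a simple directed cycle, and its sign is the product of $N_{gh}$ over its arcs. Suppose that the cycles are pairwise vertex-disjoint. Expanding over permutations shows that each contributes a factor $1-\text{sign}$ to the determinant and a factor $2$ to the permanent. The ratio in \eqref{eq:zeta} is then the indicator that no cycle is positive.

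\emph{Part (a).} It suffices to show that the graph is acyclic with probability at least $\det(I-K)$. This bound has the form of \citeauthor{Shearer}'s (\citeyear{Shearer}) inequality; we prove it directly. For a nonnegative matrix $A$, let $\psi(A):=\det(I-A)>0$ if the spectral radius of $A$ is below one, and $\psi(A):=0$ otherwise. Suppose that $\psi(A)>0$ and that $A'\ge0$ differs from $A$ in one row, which we may take to be the last. The first $d-1$ leading principal minors of $I-A'$ are those of $I-A$, so they are positive. If $\det(I-A')>0$ as well, then $A'$ has spectral radius below one by the criterion of \citet{HS}. In all cases, therefore, $\psi(A')\ge\det(I-A')$.

The determinant is affine in each row. It follows that replacing one row of any nonnegative $A$ by a nonnegative random row with the same mean cannot lower the expectation of $\psi$. Replacing the rows of $K$ by those of $|N|$ one at a time gives $\E\psi(|N|)\ge\det(I-K)$. Finally, $\psi(|N|)$ is the indicator that the graph is acyclic.

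\emph{Part (b).} The lower bound follows from (a) and \eqref{eq:detbounds}. For the asymptotic formula, note that the rows and columns of $K$ have Euclidean norm at most $C/\sqrt d$, and that $\|K^a\|\le\sqrt C\,\kappa^a$. Hence every entry of $\bar K:=\sum_{a\ge1}K^a$ is at most $C_1/d$, where $C_1:=C+C^{5/2}/\gamma$.

A \emph{fork at $g$} is a cycle through $g$ together with a path that leaves $g$ by an arc outside the cycle and stops at its first return $w$ to the cycle. We allow $w=g$. In a fork, $g$ has two successors $h\ne h'$, and every other vertex has one. The arcs not leaving $g$ form paths from $h$ to $w$, from $h'$ to $w$, and from $w$ to $g$. Since $g,h,h'$ are distinct, at most one of these paths has length zero. The rows of $N$ are independent, and $\sum_{h\ne h'}\Pr(g\to h,\ g\to h')\le C^2$. So the expected number of forks is at most
\[
d\,C^2\bigl[d(C_1/d)^3+3(C_1/d)^2\bigr]=O(1/d).
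\]
Two distinct cycles that meet have a common vertex at which their successors differ, and they contain a fork at that vertex. By \eqref{eq:zeta},
\[
\zeta=\Pr(\text{there is no positive cycle})+O(1/d).
\]

Fix $\ell$, and let $W$ count positive cycles of length at most $\ell$. The indicator of a given cycle is independent of the family of indicators of cycles disjoint from it. By Theorem~1 of \citet{AGG}, $|\Pr(W=0)-\exp(-\E W)|\le b_1+b_2$. Here $b_1$ sums the products of the probabilities over all ordered pairs of cycles that meet, and $b_2$ sums the joint probabilities over such pairs of distinct cycles. We have $b_1\le\sum_g\bar K_{gg}^2=O(1/d)$. At most $\ell C^\ell$ cycles of length at most $\ell$ pass through any vertex. Thus $b_2$ is at most $(\ell C^\ell)^2$ times the expected number of forks, and $b_2=O_\ell(1/d)$.

A given cycle is present and positive with probability $\frac12(\prod K_{gh}+\prod J_{gh})$, with products over its arcs. At most $a^2d^{a-1}$ closed walks of length $a$ repeat a vertex, and each has weight at most $(C/d)^a$ in absolute value. Hence
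\[
\E W=\sum_{a=2}^\ell\frac{\tr K^a+\tr J^a}{2a}+O_\ell(1/d).
\]
Both $|\tr J^a|$ and the expected number of cycles of length $a$ are at most $\tr K^a\le C^2(1-\gamma)^{a-2}$. Letting $d\to\infty$ and then $\ell\to\infty$, and using $-\log\det(I-A)=\sum_a\tr A^a/a$, we obtain
\[
\zeta=\sqrt{\det(I-K)\det(I-J)}+o(1).
\]
Divide by $\det(I-J)$ and use \eqref{eq:detbounds}.

\emph{Part (c).} The zonotope $\mathcal Z:=\sum_\sigma\lambda_\sigma[-v_\sigma,v_\sigma]$ has volume $2^d\sum_B|\det B|\lambda_B$ \citep{Shephard}, and it lies in the box $\prod_g[-H_{gg},H_{gg}]$. Let $\xi_g$ be independent and uniform on $[-1,1]$, and put $U_g:=H_{gg}\xi_g$. Then $\zeta=\Pr(U\in\mathcal Z)$. We construct a vector that is very likely to separate $U$ from $\mathcal Z$.

By the Perron--Frobenius theorem, $K\phi=\kappa\phi$ for some $\phi\ge0$ with $\max_g\phi_g=1$. At a maximal coordinate, $1\le\kappa\le(C/d)\sum_h\phi_h$. Thus $\sum_g\phi_g^2\ge d/C^2$. Set
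\[
\delta:=\frac{\gamma}{2C(1+\gamma)},\qquad
u_g:=\sign(\xi_g)\,\1\{|\xi_g|>1-\delta\phi_g\},\qquad
Y:=u\cdot U-\sum_\sigma\lambda_\sigma|u\cdot v_\sigma|.
\]
If $U\in\mathcal Z$, then $Y\le0$. Direct integration gives
\[
\E[u\cdot U]=\delta\sum_gH_{gg}\phi_g-\frac{\delta^2}2\sum_gH_{gg}\phi_g^2.
\]
Let $\lambda_\sigma>0$, and let $g<h$ lie in the support of $v_\sigma$. With probability at least $\frac12\delta^2\phi_g\phi_h(1-C\delta)$, the terms indexed by $g$ and $h$ are the only nonzero terms of $u\cdot v_\sigma$ and they cancel. These events are disjoint for different pairs, and on each of them the triangle inequality for $|u\cdot v_\sigma|$ has slack $2$. Therefore
\[
\E|u\cdot v_\sigma|\le\delta\sum_g|v_{\sigma g}|\phi_g-(1-C\delta)\delta^2\sum_{g<h}|v_{\sigma g}v_{\sigma h}|\phi_g\phi_h.
\]
Multiplying by $\lambda_\sigma$, summing, and using $K\phi=\kappa\phi$, we get
\[
\E Y\ge\frac{\delta^2}{2}\bigl[(1-C\delta)\kappa-1\bigr]\sum_gH_{gg}\phi_g^2\ge\frac{\delta^2\gamma}{4C^2}\,d .
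\]
Changing one $\xi_g$ changes $Y$ by at most $3H_{gg}\le3C$. The bounded-differences inequality of \citet{McD} gives
$\zeta\le\Pr(Y\le0)\le\exp\bigl(-2(\E Y)^2/(9C^2d)\bigr)\le\exp(-cd)$.
Together with \eqref{eq:detbounds}, this proves (c).
\end{proof}

\subsection{Matching markets with couples}

Let the goods be positions at $d$ hospitals, all treated as capacity goods. Write $|x|:=\sum_gx_g$ and $X:=\{x\in\Z^d_+:|x|\le2\}$. An agent is a couple with probability $\alpha>0$ and a single doctor otherwise. A couple's value $t_x$ is the surplus from the best assignment of its members to the positions in $x$. Bundles with $|x|=2$ are unavailable to singles, and $t_0=0$.

The worth of a set $A$ of agents and a set $Q$ of hospitals is
\[
w(A,Q):=\max\Bigl\{\sum_{i\in A}t_{i,x_i}:\ \sum_{i\in A}x_i\le s^n,\ \ x_{ig}=0\text{ for }g\notin Q\Bigr\}.
\]
The \textbf{core} consists of the divisions of the grand coalition's worth that give every coalition at least its worth. This is the finite counterpart of the game in \citet{Yokote}. He also requires that an agent's surplus be shared only with the hospitals to which the agent is assigned, and the payoffs constructed below have this property. The \textbf{position core} is defined in the same way, with each position treated as a separate player.

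\begin{theorem}\label{thm:couples}
Suppose that, for couples and for singles, the values of the available nonzero bundles have an everywhere positive joint density. For almost every $s\in m((0,\infty)^d)$ and every sequence $s^n=ns+O(\sqrt n)$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the probability that a competitive equilibrium exists and the probability that the position core is nonempty both converge to $\rho\in(0,1)$;
\item the probability that the core is nonempty converges to one.
\end{enumerate}
\end{theorem}

\begin{proof}
As in Corollary~\ref{cor:AWW}, we may assume that $s=m(p^*)$, where $p^*\gg0$ is regular and all shares and rates are positive.

(a) The vectors $2e_1,e_2,\dots,e_d$ have determinant $2$, so Corollaries~\ref{cor:uni} and~\ref{cor:cap} give the assertion about equilibrium. Equilibrium payoffs lie in the position core. Conversely, suppose that the position core is nonempty and that all $s^n_g\ge2$. By symmetry and convexity, it contains a point that pays every position of hospital $g$ the same amount $p_g\ge0$. The agents' payoffs satisfy $u_i+p\cdot x\ge t_{i,x}$ for all $x$, and $\sum_iu_i+p\cdot s^n$ is the maximal welfare. Summing along an efficient allocation shows that each agent receives a demanded bundle and that every hospital with $p_g>0$ is full. This is an equilibrium.

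(b) We show that, almost surely, the core is nonempty for all large $n$. Let $p$ minimize $L_n$, so that $p\to p^*$. Write $V_i:=V_{t_i}(p)$, let $W$ be the maximal welfare, and put
\[
\Gamma:=\sum_iV_i+p\cdot s^n-W\ge0 .
\]

First, $\Gamma\to0$. Optimality of $p$ gives $s^n\in\sum_i\co D(p,t_i)$. By the Shapley--Folkman lemma, there are demanded bundles whose sum is within $\ell^1$-distance $4d$ of $s^n$. Fix $\delta>0$ and a hospital $g$. At $p^*$, a positive mass of types prefer $0$ to every other bundle by more than $\delta$, and to $e_g$ by less than $2\delta$. The same holds with $0$ and $e_g$ interchanged. For large $n$ there are at least $4d$ agents of each kind, and $\|p-p^*\|_\infty<\delta/4$. Moving at most $4d$ such agents clears the market at a loss of at most $3\delta$ each. Hence $\Gamma\le12d\delta$ for large $n$.

Let $(x_i)$ be efficient, and put $r_i:=V_i-t_{i,x_i}+p\cdot x_i\ge0$. Then
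$\Gamma=\sum_ir_i+p\cdot(s^n-\sum_ix_i)$.
Once $\Gamma<\min_gp_g$, all positions are therefore filled. Give agent $i$ the payoff
\[
u_i:=\max\{V_i-\Gamma,0\}.
\]
If $x_i=0$, then $V_i=r_i\le\Gamma$ and $u_i=0$. Otherwise, let $i$ pay hospital $g$ the amount $p_g+(V_i-u_i-r_i)/|x_i|$ for each position held there. This leaves $i$ exactly $u_i$. Since $|V_i-u_i-r_i|\le\Gamma$, hospital $g$ receives $\pi_g\ge(p_g-\Gamma)s^n_g\ge0$. The payoffs sum to $W$.

Coalitions without hospitals have worth zero and cannot block. A coalition of all hospitals and a set $A$ of agents receives $W-\sum_{i\notin A}u_i$. If every $u_i$ in this sum is zero, the coalition cannot block. Otherwise $\sum_{i\notin A}u_i\le\sum_{i\notin A}V_i-\Gamma$. The coalition then receives at least $\sum_{i\in A}V_i+p\cdot s^n$, which is an upper bound on its worth.

It remains to consider a nonempty proper set $Q$ of hospitals. Let $V_t^Q$ be indirect utility over the bundles supported in $Q$. For $0<\delta<\min_gp^*_g$, put $p':=p^*-\delta\1$. Then $w(A,Q)\le\sum_{i\in A}V^Q_{t_i}(p')+\sum_{g\in Q}p'_gs_g^n$ for every $A$. Since $\max_i|u_i-V_{t_i}(p^*)|\to0$, the law of large numbers gives
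\begin{multline*}
\limsup_{n\to\infty}\frac1n\max_A\Bigl[w(A,Q)-\sum_{i\in A}u_i-\sum_{g\in Q}\pi_g\Bigr]\\
\le\E\bigl[V_t^Q(p')-V_t(p^*)\bigr]_+-\delta\sum_{g\in Q}s_g .
\end{multline*}
The integrand is at most $2\delta$. Let $x(t)$ be the almost surely unique demand at $p^*$, so that $s=\E x(t)$. By dominated convergence, as $\delta\downarrow0$ the right side divided by $\delta$ tends to
\[
\E\bigl[|x(t)|\,\1\{x(t)\text{ is supported in }Q\}\bigr]-\E\sum_{g\in Q}x_g(t).
\]
This is negative, because a positive mass of couples demand one position inside $Q$ and one outside it. Fixing a small $\delta$ shows that no coalition with hospital set $Q$ blocks when $n$ is large. There are finitely many such sets $Q$.
\end{proof}

\begin{example}[A critical share of couples]
Suppose instead that the members of a couple must work at different hospitals, so that $X\subseteq\{0,1\}^d$. Let each class have logit valuations, with means depending only on $|x|$. Choose the means so that, at a common positive price, a single is placed with probability $q\in(0,1)$, and a couple takes $0$, $1$ or $2$ positions with probabilities $(1-q)^2$, $2q(1-q)$ and $q^2$. Let $s$ be mean demand at that price. The share of doctors who are in couples is $\beta:=2\alpha/(1+\alpha)$.

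Rates are linear in $\tau$, and equal $\mu_x\mu_y$ within each class. A single takes a given hospital with probability $q/d$. A couple does so with probability $2q/d$, and takes a given pair with probability $2q^2/(d(d-1))$. As $d\to\infty$, for $g\ne h$,
\[
H_{gg}\sim\frac{(1+\alpha)q}{d},\qquad
H_{gh}\sim-\frac{(1+\alpha)q^2}{d^2},\qquad
\sum_\sigma\lambda_\sigma|v_{\sigma g}v_{\sigma h}|\sim\frac{(1+5\alpha)q^2}{d^2}.
\]
Hence $J_{gh}\sim q/d$ and $K_{gh}\sim q(1+2\beta)/d$, and the markets are $C$-diffuse for a fixed $C$. By symmetry, $\det(I-K)=(1-\kappa)(1+\kappa/(d-1))^{d-1}$, and similarly for $J$. Theorem~\ref{thm:threshold} gives
\[
\lim_{d\to\infty}\rho=
\begin{cases}
\exp(\beta q)\sqrt{1-\dfrac{2\beta q}{1-q}}&\text{if }\beta<\dfrac{1-q}{2q},\\[3mm]
0&\text{if }\beta>\dfrac{1-q}{2q}.
\end{cases}
\]
For $q=0.8$, the limit is about $0.81$ when $5\%$ of doctors are in couples and about $0.48$ at $10\%$. It is zero above $12.5\%$.
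\end{example}

\section{Concluding remarks}\label{sec:conc}

The continuum potential locates the prices of a large market with indivisible goods, but it does not determine whether the market can clear exactly. That depends on how its Hessian decomposes into the switches of individual agents. Theorem~\ref{thm:main} gives the probability of existence in terms of this decomposition. Theorem~\ref{thm:threshold} shows that, in diffuse markets with many goods, the probability stays positive when chains of corrections die out and vanishes when they grow.

Our analysis takes the number of agents to infinity before the number of goods. It leaves open the case in which each good has bounded supply, the critical case $\kappa=1$, and preferences with income effects.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof has three steps.
\begin{itemize}
\item Step 1 defines disjoint events, indexed by a basis and a residue, on each of which existence is decided (Section~\ref{sec:s1}).
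\item Step 2 expresses the probability of each event as an integral over prices (Section~\ref{sec:s2}).
\item Step 3 bounds these integrals from below and shows that the bounds sum to one (Section~\ref{sec:s3}).
\end{itemize}

\subsection{Marginal configurations}\label{sec:s1}

Fix $\eta\in\R^d$ such that, for every basis $B$, all coordinates of $B^{-1}\eta$ are nonzero and smaller than $1/|\det B|$ in absolute value. Define
\[
R_B:=\{r\in\Z^d:\ r+\eta\in B(0,1)^d\}.
\]
For $r\in\Z^d$, the coordinates of $B^{-1}r$ are multiples of $1/|\det B|$. Thus $r\in R_B$ if and only if, for each $j$, the number $(B^{-1}r)_j$ lies in $[0,1)$ when $(B^{-1}\eta)_j>0$ and in $(0,1]$ otherwise. So $R_B$ is the set of integer points of a half-open fundamental parallelepiped of the lattice $B\Z^d$. It has $|\det B|$ elements, and exactly one of them lies in $B\{0,1\}^d$.

A \textbf{configuration} of the $n$th market consists of a basis $B=\{\sigma_1,\dots,\sigma_d\}$, a point $r\in R_B$, distinct agents $i_1,\dots,i_d$, and a price $p$, with three properties. Agent $i_j$ is marginal for $\sigma_j$ at $p$; every other agent $i$ demands a unique bundle $x_i$ at $p$; and
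\begin{equation}\label{eq:config}
s^n=\sum_{i\notin\{i_1,\dots,i_d\}}x_i+\sum_{j=1}^dx_{\sigma_j}+r .
\end{equation}
Let $E_n(B,r)$ be the event that there is a configuration with basis $B$ and residue $r$.

\begin{claim}\label{cl:unique}
A market has at most one configuration. In particular, the events $E_n(B,r)$ are disjoint.
\end{claim}

\begin{proof}
In a configuration, $s^n+\eta$ is an interior point of $\sum_i\co D(p,t_i)$. If it also belongs to $\sum_i\co D(p',t_i)$, the law of demand gives $(z-s^n-\eta)\cdot(p-p')\le0$ for all $z$ near $s^n+\eta$. Hence $p'=p$, and the price is unique. The marginal agents are those whose demand at $p$ is not a singleton. Their demand sets span lines with linearly independent directions. So there is only one way to write $s^n+\eta$, less the other agents' bundles, as a sum of points on these lines. By \eqref{eq:config}, the point for agent $i_j$ lies strictly between $x_{\sigma_j}$ and $y_{\sigma_j}$. This identifies her switch as the pair of consecutive demanded bundles surrounding that point. The basis and the labeling of the agents are thus determined, and \eqref{eq:config} determines $r$.
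\end{proof}

\begin{claim}\label{cl:exist}
On $E_n(B,r)$, a competitive equilibrium exists if and only if $r\in B\{0,1\}^d$.
\end{claim}

\begin{proof}
Let $p$ be the price of the configuration, and put $a:=B^{-1}r\in[0,1]^d$. By linear independence, the market clears at $p$ if and only if each agent $i_j$ receives $x_{\sigma_j}+a_jv_{\sigma_j}$. This point is in her demand set if and only if $a_j\in\{0,1\}$.

It remains to show that every equilibrium allocation $(x_i')$, with price $p'$, is demanded at $p$. Since $s^n\in\sum_i\co D(p,t_i)$, the price $p$ minimizes $L_n$. Therefore
\[
0\ge n\bigl[L_n(p)-L_n(p')\bigr]=\sum_i\bigl[V_{t_i}(p)-t_{i,x_i'}+p\cdot x_i'\bigr].
\]
Each term on the right is nonnegative, so each is zero.
\end{proof}

\subsection{An integral formula}\label{sec:s2}

The next claim is a formula of Kac--Rice type \citep[see][]{AW}. In our setting it follows from Fubini's theorem.

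\begin{claim}\label{cl:KR}
For every basis $B$ and Borel function $\psi:\R^d\to[0,\infty)$,
\[
\E\sum_{p\in F_{\sigma_1}(t_1)\cap\dots\cap F_{\sigma_d}(t_d)}\psi(p)
=|\det B|\int_{\R^d}\psi(p)\lambda_B(p)\,dp .
\]
The sum on the left has at most one term.
\end{claim}

\begin{proof}
Fix a switch $\sigma=\{x,y\}$ with $v=y-x$. Types for which $x$ or $y$ is unavailable are never marginal for $\sigma$, and we discard them. For $c\in\R$, define a measure on the remaining types by
\[
\nu_{\sigma,c}(A):=\frac1{\|v\|}\,\E\int_{\{\varepsilon:\ \varepsilon\cdot v=c-\theta_y+\theta_x\}}
\1_A\bigl((\theta_z+\varepsilon\cdot z)_{z\in X}\bigr)\,f(\varepsilon\mid\theta)\,d\Haus(\varepsilon).
\]
It is carried by the types with $t_y-t_x=c$. Slicing $\R^d$ by hyperplanes orthogonal to $v$ shows that $\tau=\int\nu_{\sigma,c}\,dc$ on the remaining types. In particular, $\nu_{\sigma,c}$ is finite for almost every $c$. Since $p\in F_\sigma(t)$ is equivalent to $p-\varepsilon\in F_\sigma(\theta)$, definition \eqref{eq:lambda} reads
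\begin{equation}\label{eq:slice}
\lambda_\sigma(p)=\nu_{\sigma,\,p\cdot v}\bigl(\{t:p\in F_\sigma(t)\}\bigr).
\end{equation}

Apply this decomposition to each $t_j$ with the switch $\sigma_j$. Under $\bigotimes_j\nu_{\sigma_j,c_j}$, a price in the intersection must satisfy $p\cdot v_{\sigma_j}=c_j$ for every $j$. It must therefore equal $p(c):=(B^\top)^{-1}c$. By \eqref{eq:slice}, the left side of the claim is $\int\psi(p(c))\lambda_B(p(c))\,dc$. Substitute $c=B^\top p$.
\end{proof}

Let $S_N(p)$ be a sum of $N$ independent bundles with law $\mu(p)$. By Claim~\ref{cl:unique}, $\Pr(E_n(B,r))$ is the sum, over ordered $d$-tuples of distinct agents, of the probability that the tuple forms a configuration with basis $B$ and residue $r$. The types in the tuple determine the price. The other $n-d$ agents are independent of it, and almost surely have unique demands there. Claim~\ref{cl:KR} now gives the exact formula
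\begin{equation}\label{eq:exact}
\Pr\bigl(E_n(B,r)\bigr)=\frac{n!}{(n-d)!}\,|\det B|\int_{\R^d}\lambda_B(p)\,\Pr\bigl(S_{n-d}(p)=w_n\bigr)\,dp,
\end{equation}
where $w_n:=s^n-\sum_jx_{\sigma_j}-r$.

\subsection{Passage to the limit}\label{sec:s3}

Let $\Sigma$ be the covariance matrix of $\mu(p^*)$, which is nonsingular by condition (i). Let $\varphi$ be the density of the centered normal law with covariance $\Sigma$. We need the following form of the classical local limit theorem.

\begin{claim}\label{cl:LLT}
Put $N:=n-d$. If $p_n\to p^*$ and $(w_n-Nm(p_n))/\sqrt N\to y$ along a sequence of integers $n$, then $N^{d/2}\Pr(S_N(p_n)=w_n)\to\varphi(y)$ along that sequence.
\end{claim}

\begin{proof}
Let $\chi_n$ be the characteristic function of $x-m(p_n)$ under $\mu(p_n)$. For large $n$ we have $\mu_x(p_n)\ge\mu_x(p^*)/2$ for all $x$, and so
\[
1-|\chi_n(\omega)|^2\ge\frac14\sum_{x,x'}\mu_x(p^*)\mu_{x'}(p^*)\bigl[1-\cos\bigl(\omega\cdot(x-x')\bigr)\bigr].
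\]
By (i), the right side vanishes on $[-\pi,\pi]^d$ only at zero, where its Hessian is positive definite. It is therefore at least $c\|\omega\|^2$ on that cube for some $c>0$. Fourier inversion gives
\[
N^{d/2}\Pr(S_N(p_n)=w_n)=\frac1{(2\pi)^d}\int_{\sqrt N[-\pi,\pi]^d}
\chi_n\Bigl(\frac{\omega}{\sqrt N}\Bigr)^{N}
\exp\Bigl(-\mathrm i\,\omega\cdot\frac{w_n-Nm(p_n)}{\sqrt N}\Bigr)d\omega .
\]
The integrand is bounded in modulus by $\exp(-c\|\omega\|^2/2)$. Since $X$ is finite and $\mu(p_n)\to\mu(p^*)$, Taylor's theorem shows that it converges to $\exp(-\omega^\top\Sigma\omega/2-\mathrm i\,\omega\cdot y)$. Apply dominated convergence.
\end{proof}

\begin{claim}\label{cl:lower}
For every basis $B$ and every $r\in R_B$,
\[
\liminf_{n\to\infty}\Pr\bigl(E_n(B,r)\bigr)\ge\frac{|\det B|\,\lambda_B}{\det H}.
\]
\end{claim}

\begin{proof}
Pass to a subsequence that attains the lower limit. We choose centers $c_n\to p^*$ and a vector $\xi$ such that, along a further subsequence, $p_n(u):=c_n+u/\sqrt n$ satisfies
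\begin{equation}\label{eq:local}
\lambda_B(p_n(u))\to\lambda_B,\qquad
\frac{s^n-n\,m(p_n(u))}{\sqrt n}\to\xi+Hu
\qquad\text{for almost every }u\in\R^d .
\end{equation}

Suppose first that $s^n=ns+O(\sqrt n)$. Take $c_n:=p^*$ and a subsequence along which $(s^n-ns)/\sqrt n\to\xi$. The second limit follows from differentiability of $m$ at $p^*$. Because $p^*$ is a Lebesgue point, each function $u\mapsto\lambda_\sigma(p_n(u))$ converges to $\lambda_\sigma$ in $L^1$ on every ball. Along a further subsequence all of them converge almost everywhere, and so does their product.

If instead the rates are continuous near $p^*$, then $m$ is continuously differentiable there. The inverse function theorem gives $c_n\to p^*$ with $m(c_n)=s^n/n$, and \eqref{eq:local} holds with $\xi=0$.

Substituting $p=p_n(u)$ in \eqref{eq:exact} yields
\[
\Pr\bigl(E_n(B,r)\bigr)=(1+o(1))\,|\det B|\int\lambda_B(p_n(u))\;n^{d/2}\Pr\bigl(S_{n-d}(p_n(u))=w_n\bigr)\,du .
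\]
The difference $w_n-s^n$ is constant. By \eqref{eq:local} and Claim~\ref{cl:LLT}, the integrand converges almost everywhere to $\lambda_B\,\varphi(\xi+Hu)$. Since $\int\varphi(\xi+Hu)\,du=1/\det H$, Fatou's lemma proves the claim.
\end{proof}

Each $R_B$ has $|\det B|$ elements. By \eqref{eq:CB}, the lower bounds of Claim~\ref{cl:lower} sum to
\[
\sum_B\frac{(\det B)^2\lambda_B}{\det H}=1 .
\]
The events $E_n(B,r)$ are disjoint and finite in number. Hence
\begin{equation}\label{eq:law}
\Pr\bigl(E_n(B,r)\bigr)\longrightarrow\frac{|\det B|\,\lambda_B}{\det H}
\qquad\text{for every $B$ and every }r\in R_B,
\end{equation}
and the probability that none of them occurs tends to zero. By Claim~\ref{cl:exist}, an equilibrium exists for exactly one residue of each basis. Summing \eqref{eq:law} over these residues gives $\rho$. \qed

\begin{remark}\label{rem:convex}
The limit law \eqref{eq:law} also covers partially convex markets of the kind studied by \citet{Hubner}. Suppose that each agent, independently of everything else and with probability $c$, can buy convex combinations of bundles, valued by the concave envelope of her valuation. This does not change $V_{t_i}$, and it replaces her demand set by its convex hull. Let $k(B,r)$ be the number of noninteger coordinates of $B^{-1}r$. By the proof of Claim~\ref{cl:exist}, an equilibrium exists on $E_n(B,r)$ exactly when the corresponding $k(B,r)$ marginal agents are all convex. The probability of existence therefore converges to
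\[
\sum_B\frac{|\det B|\,\lambda_B}{\det H}\sum_{r\in R_B}c^{\,k(B,r)}\ \ge\ \rho+(1-\rho)c^d .
\]
\end{remark}

\appendix
\section{Appendix: proof of Proposition~\ref{prop:generic}}

For a convex function $\Phi$ on $\R^d$, let $M_\Phi(O):=\vol(\partial\Phi(O))$ be its Monge--Amp\`ere measure. It is a Borel measure, and it depends weakly continuously on $\Phi$ under locally uniform convergence \citep[Sections~1.1--1.2]{Gut}. We have $M_L(O)=\vol(m(O))$. We first show that $M_L$ is absolutely continuous.

For $d$ types, let $P(t_1,\dots,t_d)$ be the set of prices at which $\sum_j\co D(p,t_j)$ has nonempty interior. Such a price is determined by the $d$ demand sets, so $P$ has at most $2^{d|X|}$ elements. Define the finite measure
\[
\nu(O):=\E\,\#\bigl(P(t_1,\dots,t_d)\cap O\bigr),
\]
where the types are independent. Conditionally on $\theta_1,\dots,\theta_d$ and on the differences $\varepsilon_j-\varepsilon_1$, the set $P$ is a fixed finite set translated by $\varepsilon_1$, and $\varepsilon_1$ has a density. Hence $\nu$ is absolutely continuous.

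Since $L_n$ is piecewise affine, $M_{L_n}$ consists of finitely many atoms. Its mass at $p$ is
\[
\vol\Bigl(\frac1n\sum_i\co D(p,t_i)\Bigr)
=n^{-d}\sum_{i_1,\dots,i_d}\operatorname{MV}\bigl(\co D(p,t_{i_1}),\dots,\co D(p,t_{i_d})\bigr),
\]
where $\operatorname{MV}$ denotes mixed volume. Each mixed volume is at most $\vol(\co X)$, and it vanishes unless $p\in P(t_{i_1},\dots,t_{i_d})$. Replacing repeated occurrences of an index by unused indices can only enlarge this set. Thus $\E M_{L_n}(O)\le\vol(\co X)\,\nu(O)$ for $n\ge d$. For open $O$, weak convergence and Fatou's lemma give
\[
M_L(O)\le\E\liminf_nM_{L_n}(O)\le\vol(\co X)\,\nu(O).
\]
By outer regularity of $\nu$, the resulting bound on $M_L$ extends to Borel sets. So $M_L$ is absolutely continuous, which is the first assertion.

By Alexandrov's theorem, the gradient of a convex function is differentiable almost everywhere, and its derivative is the density of the absolutely continuous part of the distributional Hessian \citep[Theorem~14.25]{Villani}. Together with Lemma~\ref{lem:hess} and Lebesgue's differentiation theorem, this shows that almost every price satisfies the first two requirements of regularity. The exceptional prices have a null image under $m$.

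At any other price $p$ with $\det H(p)=0$, the map $m$ has a singular derivative. It sends the ball of radius $r$ around $p$ into a set of diameter $O(r)$ that lies within $o(r)$ of a hyperplane, and hence has volume $o(r^d)$. The density of $M_L$ therefore vanishes at almost every such price, and these prices also have a null image. All remaining prices are regular. \qed

\end{document}
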